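\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lfdr}{\operatorname{lfdr}}
\newcommand{\hlfdr}{\widehat{\operatorname{lfdr}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}

\title{Accurate or Conservative: EM Fixed Points of Normal Location Mixtures and Large Scale Mediation Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local false discovery rates for mediation analysis are often computed from a finite mixture fitted by the EM algorithm. Roy and Zhang justified this practice assuming that the mixture is correct and that EM reaches the likelihood of the truth. We study what happens when neither assumption holds. The working model is a unit-variance normal location mixture with one mean held at zero and all weights and other means free. For $m$ independent normal statistics with bounded but otherwise arbitrary means, we prove a dichotomy. With probability tending to one, \emph{every} EM fixed point, of \emph{every} order, either estimates the marginal density with $\chi^2$ error $m^{-1+o(1)}$ or overestimates the null proportion. At the population level, every fixed point other than the truth overestimates it, for any prior with a finite mean. Underfitting and poor local optima therefore err on the safe side. Two results follow for the composite mediation null, with independent normal statistics and effects having finite second moments. First, any fixed points that pass an observable check give asymptotic false discovery rate control after a recalibration. Second, a two-step EM procedure attains the power of the local FDR oracle under any fixed prior that puts mass on both axes and admits oracle discoveries. We also show that the dichotomy fails when component variances are free, and that the unrestricted likelihood maximizer almost surely estimates the null proportion as zero.
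\end{abstract}

\section{Introduction}
A genome-wide mediation study asks, for each of $m$ candidate pathways, whether an exposure moves a mediator ($\alpha_i\neq0$) and the mediator moves an outcome ($\beta_i\ne0$). The null hypothesis $\alpha_i\beta_i=0$ is composite, and a powerful test must learn how often each link is absent. HDMT \cite{Dai} and DACT \cite{DACT} learn this from p-values. The most powerful rule at a given marginal false discovery rate (FDR) thresholds the local FDR \cite{SunCai}, which depends on the whole distribution of effects. The method of Sun, McCaw and Lin \cite{csm} and the MLFDR method of Roy and Zhang \cite{RZ} estimate the local FDR by fitting a finite normal mixture with EM.

Roy and Zhang proved that MLFDR controls the FDR asymptotically. Their proof needs a correctly specified mixture of known order. It also needs the EM output to be an approximate maximum likelihood estimator (AMLE), meaning that its likelihood is at least that of the true density. An analyst has little reason to trust either condition. Effects need not follow a finite mixture, the order is chosen from the data, and EM can stop at a poor local maximum. Nor is a good density estimate enough. A non-null component can settle near zero and absorb the null mass with almost no change in fit, after which true nulls are reported as discoveries.

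We show that, for location mixtures, this can happen \emph{only} when the density is fitted almost perfectly. The main findings, all for independent normal statistics, are these.
\begin{enumerate}
\item At the population level, every EM fixed point other than the true prior strictly overestimates the null proportion. The prior needs only a finite mean (Theorem~\ref{thm:pop}).
\item For bounded effects, with probability tending to one, every sample fixed point of every order is either accurate or conservative (Theorem~\ref{thm:main}). In the first case it has a nearly parametric rate and meets the AMLE condition up to $m^{o(1)}$ in total log-likelihood. In the second it overestimates the null proportion, and also the local FDR on an explicit range. In particular, a clear lack of fit certifies that the fitted null proportion is safe.
\item For the composite null, any fixed points passing an observable check can be used to control the FDR asymptotically, uniformly over effects with bounded mean square (Theorem~\ref{thm:fdr}).
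\item Under a fixed prior with finite second moments, mass on both axes and a nontrivial oracle, checked marginal fits whose lack of fit vanishes give FDR control and oracle power in a two-step procedure. Such fits exist for every prior of this kind (Theorem~\ref{thm:oracle}).
\end{enumerate}
Our working model differs from that of MLFDR: the non-null components of the prior are points instead of normal distributions. The dichotomy is false without this change (Proposition~\ref{prop:limits}).

Section~\ref{sec:overview} explains the idea, Section~\ref{sec:methods} defines the procedures, and Section~\ref{sec:theory} states the results. All proofs are in Section~\ref{sec:supp}.

Several earlier works are close to ours. The sign argument behind Theorem~\ref{thm:pop} is that of the classical maximal mass property of canonical representations in a Chebyshev system \cite{KS}; our observation is that the EM equations define such a representation. Lindsay and Roeder \cite{LR92,LR97} used total positivity to study sign changes of mixture residuals, and Mao and Lindsay \cite{ML} used moment representations for one-sided inference on the number of species. A recent study of the global convergence of EM \cite{GlobalEM} counts sign changes to describe the suboptimal population stationary points when the truth is a finite normal mixture. Theorem~\ref{thm:main} concerns sample fixed points under an arbitrary bounded prior, and requires a quantitative form of positivity that is uniform in the order. Muralidharan \cite{Mur} noted the problem of nearly null components. Consistent estimates of a null proportion can be built by Fourier methods \cite{Jin}, and there are composite-null procedures that fit no mixture and need no normality \cite{DHZ,LL}, the first with a finite-sample guarantee. To our knowledge, no earlier result gives the direction of the error in the null proportion at arbitrary EM fixed points.

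\section{Method Overview}\label{sec:overview}
Consider one link, and fit a prior with an atom at zero and $k$ free atoms. At an interior fixed point the data and the fit agree on $2k+1$ score functions. One combination $\psi$ of these functions reads off the fitted null weight. The mean of $\psi$ under $N(\theta,1)$ equals one at $\theta=0$ and has a double zero at each free atom. It has no other zeros, so it is nonnegative. Every effect that the model fails to represent therefore \emph{adds} to the fitted null weight.

In a sample this bias competes with noise. The key step is to show that the bias is large whenever the fit is poor. We do this with a reverse Cauchy--Schwarz inequality: after the scores are projected out, every unrepresented effect is positively correlated with the null direction, and the correlation has a lower bound that does not involve $k$. The proof writes the correlation in terms of an average over Gaussian Hermitian matrices.

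These facts are univariate. We reach the composite null either by running EM on a weighted sample of one coordinate, or by fitting the two margins first and coupling them afterwards. The second route is a version of the two-step EM that Roy and Zhang introduced to save computing time. Here it is what protects the null mass.

\section{Methods}\label{sec:methods}
\subsection{The Mediation Model}
Let $a_i$ and $b_i$ be the standardized estimates of the two links, and measure $\alpha_i,\beta_i$ in standard error units. We take the usual normal approximation as the model. Given the effects,
\begin{equation}\label{eq:model}
(a_i,b_i)\sim N\big((\alpha_i,\beta_i),\mathrm{Id}_2\big),\qquad i=1,\dots,m,\quad\text{independently}.
\end{equation}
Hypothesis $i$ is null if $(\alpha_i,\beta_i)$ lies in $\cN=\{\alpha\beta=0\}$. The false discovery proportion (FDP) is the fraction of rejections that are null, with $0/0=0$. The FDR is its mean, and $q\in(0,1)$ is the target level.

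Write $\phi_\theta$ for the normal density with mean $\theta$ and identity covariance, and $\phi=\phi_0$. For a measure $G$, put $f_G=\int\phi_\theta\,dG(\theta)$ and let $F_G$ be the measure with this density. We abbreviate $\int s\,dP$ to $Ps$. If the effects have prior $G$, the local FDR is $\lfdr=f_{G|_{\cN}}/f_G$.

\subsection{EM Fixed Points}
A univariate working prior of \emph{order} $k\geq0$ is
\[
H=\hat\pi_0\delta_0+\sum_{u=1}^k\hat\pi_u\delta_{\mu_u},
\]
where the $\mu_u$ are distinct and nonzero, $\hat\pi_u>0$ for $u\ge1$, and $\hat\pi_0\ge0$. Put $\mu_0=0$, $h=f_H$ and $s_\theta=\phi_\theta/h$. For a data distribution $P$, an EM step multiplies each $\hat\pi_u$ by $Ps_{\mu_u}$ and moves each free atom to $P(zs_{\mu_u})/Ps_{\mu_u}$. We call $H$ a \emph{fixed point} of $P$ if
\begin{equation}\label{eq:fp}
Ps_{\mu_u}=1,\quad P(zs_{\mu_u})=\mu_u\quad(1\le u\le k),\qquad Ps_0\le1 .
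\end{equation}
For a finite sample, every local maximum of the likelihood satisfies \eqref{eq:fp}, once coincident atoms are merged and empty free atoms are deleted. So does the limit of any convergent EM run started with positive null weight, since that weight would grow geometrically if $Ps_0>1$ in the limit.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(h)$. Let $\Pi$ be the orthogonal projection onto $\cS=\operatorname{span}\{s_{\mu_u},zs_{\mu_u}:1\le u\le k\}$, and define
\[
e_\theta=s_\theta-\Pi s_\theta,\qquad I=\|e_0\|^2,\qquad \psi=e_0/I .
\]
Linear independence of exponentials gives $I>0$. These quantities are computed from $H$ alone. When $\hat\pi_0>0$, the function $\psi-\hat\pi_0$ is the influence function of the null weight in the working model.

Suppose $P=W^{-1}\sum_iw_i\delta_{z_i}$, with $w_i\in[0,1]$ and $W=\sum_iw_i>0$. An unweighted sample has $W=m$. With $d_K$ the Kolmogorov distance, we use two checks on a fixed point.

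\smallskip\noindent\textbf{(C1) Lack of fit.} $W\,d_K(P,F_H)\ge m^{2/3}$.

\noindent\textbf{(C2) Stability.} $\sup_z|\psi'(z)|\le m^{1/4}$.

\smallskip\noindent
A fixed point is \emph{accepted} if it passes (C2). When the effects are assumed bounded, passing (C1) also counts as acceptance. The trivial fixed point $\delta_0$ has $\psi\equiv1$, so an accepted fixed point always exists.

\subsection{Calibration by Weighted EM}
For a candidate rejection region $R\subset\R^2$, define
\[
w_i^a=\int\one_R(a,b_i)\phi(a)\,da,\qquad w_i^b=\int\one_R(a_i,b)\phi(b)\,db .
\]
Take any accepted fixed point for the sample $(a_i)$ with weights $(w^a_i)$, and call its null weight $\hat\pi_0^a$. Define $\hat\pi_0^b$ in the same way, and set
\begin{equation}\label{eq:Vhat}
\widehat V(R)=\hat\pi_0^a\sum_iw_i^a+\hat\pi_0^b\sum_iw_i^b+m^{4/5}.
\end{equation}
A term whose weights all vanish is omitted. A \emph{calibrated procedure} rejects the hypotheses with $(a_i,b_i)\in R$, for any region $R$ from a given class such that $\widehat V(R)\le q\sum_i\one_R(a_i,b_i)$. It rejects nothing if it finds no such region.

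\subsection{Two-Step EM and the Step-Up Procedure}\label{sec:twostep}
\begin{enumerate}
\item Take accepted fixed points $H_1$ and $H_2$ for the unweighted samples $(a_i)$ and $(b_i)$.
\item Let $\widehat G$ maximize $\sum_i\log f_\Gamma(a_i,b_i)$ over priors $\Gamma$ with margins $H_1$ and $H_2$. This is a concave problem on a polytope. Unlike the second step in \cite{RZ}, it retains the marginal weights.
\item Compute $\hlfdr=f_{\widehat G|_{\cN}}/f_{\widehat G}$ at each $(a_i,b_i)$. As in \cite{SunCai}, reject hypotheses in increasing order of these values for as long as their running mean is at most $q$.
\end{enumerate}

\section{Theoretical Properties}\label{sec:theory}
We begin with a single link. Here $G$ is a prior on $\R$, $f=f_G$ and $\pi_0=G(\{0\})$.

\begin{theorem}\label{thm:pop}
Let $G$ have a finite mean, and let $H$ be a fixed point of $F_G$ of any order. Then $H=G$ or $\hat\pi_0>\pi_0$.
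\end{theorem}

The next theorem is our main result. It covers fixed effects ($G_i=\delta_{\theta_i}$) as well as random effects ($G_i=G$).

\begin{theorem}\label{thm:main}
Let $z_i\sim F_{G_i}$ be independent, where each $G_i$ is supported on $[-M,M]$, and put $G=m^{-1}\sum_iG_i$. There is a constant $C$ depending only on $M$ such that, with $\lambda_m=\exp(C\sqrt{\log m})$, the following holds with probability tending to one, uniformly in the $G_i$. Every fixed point $H$ of the empirical distribution, of every order $k$, satisfies at least one of these two statements.
\begin{enumerate}
\item[(a)] \textup{(Accurate.)} $\displaystyle\int\frac{(f-h)^2}{h}\le\frac{\lambda_m}{m}$ and $\displaystyle\sum_{i=1}^m\log\frac{h(z_i)}{f(z_i)}\ge-\lambda_m$.
\item[(b)] \textup{(Conservative.)} $\hat\pi_0>\pi_0$. Also, with $\tau=\max(M,|\mu_1|,\dots,|\mu_k|)$,
\[
\frac{\hat\pi_0\phi(z)}{h(z)}\ge\frac{\pi_0\phi(z)}{f(z)}\qquad\text{whenever}\quad h(z)\ge87(k+1)(1+\tau+|z|)e^{4M\tau}I .
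\]
\end{enumerate}
In either case, if $r\ge1$ of the free atoms lie in $[-M,M]$, then
\begin{equation}\label{eq:many}
I\le(C/r)^{2r},\qquad \int\frac{(f-h)^2}{h}\le\frac{\lambda_m}{m}+(C/r)^{2r}.
\end{equation}
\end{theorem}

The theorem requires no separation, no lower bound on the weights and no condition on the initialization. The range of $z$ in (b) can be empty for small $k$. By \eqref{eq:many}, it covers any given bounded interval once $k$ is large, if the atoms lie in $[-M,M]$.

For the composite null we use the following assumptions.

\smallskip\noindent\textbf{(B1) Bounded mean square.} The effects are deterministic, and $m^{-1}\sum_i(\alpha_i^2+\beta_i^2)\le M^2$.

\smallskip\noindent\textbf{(B2) Regions.} The candidate regions form a fixed, suitably measurable Vapnik--Chervonenkis (VC) class $\mathcal R$. Their horizontal and vertical sections are unions of a bounded number of intervals. By o-minimality of the real exponential field \cite{Wilkie,Las}, this includes the local FDR level sets of all normal mixtures with a bounded number of components. The ranking may thus come from MLFDR applied to $(a_i,b_i)$, whether or not its model is correct.

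\smallskip\noindent\textbf{(B3) Random effects.} The effects are i.i.d.\ from a fixed prior $G$ on $\R^2$ with finite second moments, $G(\alpha=0)>0$ and $G(\beta=0)>0$.

\smallskip\noindent\textbf{(B4) Nontrivial oracle.} $\Prob\{\lfdr(a_1,b_1)<q\}>0$.

\smallskip\noindent
If a fit is accepted through (C1) alone, we assume in addition that $|\alpha_i|,|\beta_i|\le M$. The procedures never use the value of $M$.

\begin{theorem}\label{thm:fdr}
Assume \eqref{eq:model}, \textup{(B1)} and \textup{(B2)}. With probability tending to one, uniformly in the effects,
\[
\sum_i\big(\one\{\alpha_i=0\}+\one\{\beta_i=0\}\big)\one_R(a_i,b_i)\le\widehat V(R)
\]
for all $R\in\mathcal R$ and all choices of accepted fixed points. Hence every calibrated procedure satisfies $\Prob(\mathrm{FDP}>q)\to0$ and $\limsup_m\mathrm{FDR}\le q$, uniformly.
\end{theorem}

The left side counts a false discovery twice when both links are absent, so the modified FDR of \cite{DHZ} is controlled too. Because of the margin in \eqref{eq:Vhat}, the result is informative only when at least $m^{4/5}/q$ rejections are possible. We have not optimized the exponents in the margin or the checks.

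Under (B3), define the oracle power
\[
\mathrm{Pow}^*=\sup\big\{\E[(1-\lfdr)\one_R]:\ \E[(\lfdr-q)\one_R]\le0\big\},
\]
where $R$ ranges over Borel sets. It is the largest expected number of true discoveries per hypothesis among regions with marginal FDR at most $q$, when $G$ is known.

\begin{theorem}\label{thm:oracle}
Assume \eqref{eq:model}, \textup{(B3)} and \textup{(B4)}.
\begin{enumerate}
\item[(i)] Let $H_1,H_2$ be any accepted fixed points such that the Kolmogorov distance from each $F_{H_j}$ to its sample tends to zero in probability. Then, for the procedure of Section~\ref{sec:twostep}, $\hlfdr\to\lfdr$ uniformly on compact sets, and
\[
\mathrm{FDP}\to\min\{q,G(\cN)\},\qquad m^{-1}\#\{\text{true discoveries}\}\to\mathrm{Pow}^*,
\]
all in probability.
\item[(ii)] Such fixed points exist. Let $d_m\to\infty$. For each margin and each $0\le d\le d_m$, take a fixed point of order at most $d$. Suppose that, for each fixed $d$, its average log-likelihood is within $o_P(1)$ of the maximum over order at most $d$; the maximizer itself qualifies. Then the most likely candidate passing \textup{(C2)} satisfies the condition in \textup{(i)}.
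\end{enumerate}
\end{theorem}

The priors allowed here include those of \cite{RZ} with positive null proportions, with any number of normal components and any dependence between the links. Part (i) does not ask how the marginal fits were found. For bounded effects, \eqref{eq:many} shows that it applies to any accepted fixed points whose numbers of atoms in $[-M,M]$ diverge.

The last result shows that the AMLE condition alone gives no protection, and that the choice of working model matters.

\begin{proposition}\label{prop:limits}
\begin{enumerate}
\item[(i)] Suppose $(z_1,\dots,z_m)$ has a density. Almost surely, every maximizer of the likelihood over all priors on $\R$ is a fixed point with $\hat\pi_0=0$. Such fits satisfy the AMLE condition for any true prior, yet using them as $H_1,H_2$ rejects every hypothesis.
\item[(ii)] Let the $z_i$ be i.i.d.\ from $F_G$ with $G=\frac12\delta_0+\frac14\delta_{\sqrt2}+\frac14\delta_{-\sqrt2}$. With probability tending to one, the likelihood of the model $\hat\pi_0N(0,1)+(1-\hat\pi_0)N(\mu,1+\kappa)$ has a strict local maximum that has $\hat\pi_0=0$ and passes \textup{(C1)}.
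\end{enumerate}
\end{proposition}

\section{Supplementary Materials}\label{sec:supp}
\subsection{The Residual Kernel}
For a working prior $H$, put
\[
L(z)=\frac{h(z)}{\phi(z)}=\sum_{u=0}^k\hat\pi_ue^{\mu_uz-\mu_u^2/2},\qquad K(\theta,\theta')=\langle e_\theta,e_{\theta'}\rangle=\int e_\theta\,\phi_{\theta'} .
\]
Note that $|(\log L)'|\le\max_u|\mu_u|$.

\begin{lemma}\label{lem:kernel}
For every working prior, $K(0,\theta)\ge0$, with equality exactly when $\theta\in\{\mu_1,\dots,\mu_k\}$. If $|\theta|\le\tau$ and all $|\mu_u|\le\tau$, then
\begin{equation}\label{eq:reverse}
\|e_0\|\,\|e_\theta\|\le e^{2\tau|\theta|}K(0,\theta).
\end{equation}
\end{lemma}

\begin{proof}
Let $N=2k+1$. In this proof $c$ denotes nonzero constants that depend only on $H$. For $z\in\R^N$, let $D_\theta(z)$ be the determinant whose $j$th column is
\[
(e^{\mu_1z_j},\,z_je^{\mu_1z_j},\,\dots,\,e^{\mu_kz_j},\,z_je^{\mu_kz_j},\,e^{\theta z_j}).
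\]
By the Schur complement formula, $K(\theta,\theta')$ is the determinant of the Gram matrix of a basis of $\cS$ bordered by $s_\theta$ and $s_{\theta'}$, divided by the unbordered determinant. Since $s_\theta=e^{\theta z-\theta^2/2}/L$, Andr\'eief's identity gives
\begin{equation}\label{eq:andreief}
K(\theta,\theta')=c\,e^{-(\theta^2+\theta'^2)/2}\int_{\R^N}D_\theta(z)D_{\theta'}(z)\prod_{j=1}^N\frac{\phi(z_j)}{L(z_j)}\,dz,\qquad c>0.
\end{equation}
Let $\mathcal V$ denote the Vandermonde determinant and $dU$ the Haar probability on $N\times N$ unitary matrices. The Harish-Chandra--Itzykson--Zuber formula \cite{HC,IZ} states that
\[
\det[e^{t_iz_j}]=c_N\mathcal V(t)\mathcal V(z)\int e^{\tr(\diag(t)U\diag(z)U^*)}\,dU,\qquad c_N>0.
\]
For Hermitian $Z$, set
\[
\Theta_\theta=\diag(\mu_1,\mu_1,\dots,\mu_k,\mu_k,\theta),\quad A_\theta(Z)=\int e^{\tr(\Theta_\theta UZU^*)}dU,\quad\omega(\theta)=\prod_{u=1}^k(\theta-\mu_u)^2 .
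\]
Divide the formula by $\prod_u(t_{2u}-t_{2u-1})$ and let $\diag(t)\to\Theta_\theta$. This yields
\[
D_\theta(z)=c\,\omega(\theta)\,\mathcal V(z)\,A_\theta(\diag z).
\]
Insert this in \eqref{eq:andreief}. By Weyl's integration formula, $\mathcal V(z)^2dz$ becomes a multiple of Lebesgue measure on Hermitian matrices. The rest of the integrand is invariant under unitary conjugation, so $A_\theta(Z)$ may be replaced by $e^{\tr(\Theta_\theta Z)}$. Completing the square cancels the factor $e^{-\theta^2/2}$ and gives
\[
K(\theta,\theta')=\omega(\theta)\omega(\theta')J(\theta,\theta'),\qquad
J(\theta,\theta')=c\,e^{-\theta'^2/2}\,\E\left[\frac{A_{\theta'}(X+\Theta_\theta)}{\det L(X+\Theta_\theta)}\right],\quad c>0.
\]
Here $X$ is Hermitian with density proportional to $e^{-\tr X^2/2}$, and $\det L(Z)$ is the product of $L$ over the eigenvalues of $Z$. Since $J>0$ and $\omega(0)>0$, the first claim follows.

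Now let $|\theta'|\le\tau$ and increase $\theta$ by $t>0$. This adds $t$ times a rank-one projection to $X+\Theta_\theta$. The exponent in $A_{\theta'}$ changes by at most $\tau t$ for every $U$. No eigenvalue decreases and their sum increases by $t$, so $\log\det L$ also changes by at most $\tau t$. Thus $\log J(\cdot,\theta')$ is $2\tau$-Lipschitz, and
\[
J(\theta,\theta)J(0,0)\le e^{4\tau|\theta|}J(0,\theta)J(\theta,0).
\]
Multiply by $\omega(0)^2\omega(\theta)^2$ and take square roots to obtain \eqref{eq:reverse}.
\end{proof}

\begin{lemma}\label{lem:basic}
If $H$ is a fixed point of $P$, then $Ps=\int sh$ for all $s\in\cS$, and $P\psi\le\hat\pi_0$. For any prior $G$ with $F_G|\psi|<\infty$,
\[
F_G\psi=\pi_0+Q/I,\qquad Q:=\int_{\theta\ne0}K(0,\theta)\,dG(\theta)\ge0 .
\]
\end{lemma}

\begin{proof}
The first claim restates the equalities in \eqref{eq:fp}. Together with $Ps_0\le1=\int s_0h$, it gives
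\[
Pe_0\le\int e_0h=\int K(0,\theta)\,dH(\theta)=\hat\pi_0I.
\]
The last claim follows from Fubini's theorem and Lemma~\ref{lem:kernel}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pop}]
Functions in $\cS$ grow at most linearly and $F_Gs_0\le1$, so $F_G|\psi|<\infty$. Lemma~\ref{lem:basic} gives $\hat\pi_0\ge\pi_0+Q/I$. If $\hat\pi_0\le\pi_0$, then $Q=0$, so $G$ is supported on $\{0,\mu_1,\dots,\mu_k\}$. By \eqref{eq:fp},
\[
\int f^2/h=\int F_Gs_\theta\,dG(\theta)\le1 .
\]
Hence $\int(f-h)^2/h\le0$. So $f=h$, and therefore $G=H$.
\end{proof}

\subsection{The Dichotomy}
Let $m\ge2$ and $T=\lceil M+2\sqrt{\log m}\rceil$. From now on $C$ may change from line to line. It depends only on $M$ and, in Lemmas~\ref{lem:sampling} and~\ref{lem:accept}, on the constant $\Lambda$ defined there. Write $F=F_G$.

We call a pair $(P,G)$ \emph{$\epsilon$-close} if $P$ is supported on $[-T,T]$, $G$ is supported on $[-M,M]$, and
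\[
|P(B)-F(B)|\le\epsilon\,\phi(j)^{1/2}\quad\text{for all integers }-T\le j<T\text{ and all intervals }B\subset[j,j+1].
\]
The next two lemmas are deterministic.

\begin{lemma}\label{lem:noise}
Let $(P,G)$ be $\epsilon$-close with $1/m\le\epsilon\le1$. Let $H$ be a fixed point of $P$, and define $\tau$ as in Theorem~\ref{thm:main}. Then $\tau\le T$, $k\le12T^2$ and $L(z)\ge e^{-C(1+|z|)}$. For every $|\theta|\le M$ and every $s\in\operatorname{span}(\cS,s_0,s_\theta)$,
\begin{align}
s(z)^2h(z)&\le2e\,(k+1)(1+\tau+|z|)\,\|s\|^2\qquad(z\in\R),\label{eq:point}\\
|(P-F)s|&\le\eta\|s\|,\qquad\text{where }\eta:=e^{CT}\epsilon .\label{eq:noise}
\end{align}
\end{lemma}

\begin{proof}
\textbf{Step 1: The number of atoms.} We follow Polyanskiy and Wu \cite{PW}. By \eqref{eq:fp}, each $\mu_u$ is a weighted mean of the data, so $|\mu_u|\le T$. Each $\mu_u$ is also a zero of the entire function
\[
\Xi(\zeta)=P\{(z-\zeta)e^{\zeta z}/L\}.
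\]
With $S=P(e^{2Tz}/L)$, we have $|\Xi(2T)|\ge TS$, while $|\Xi|\le9Te^{6T^2}S$ on the circle $|\zeta-2T|=6T$. By Jensen's formula, $\Xi$ has at most $\log_2(9e^{6T^2})\le12T^2$ zeros within distance $3T$ of $2T$.

\textbf{Step 2: The pointwise bound.} The function $p=sL$ lies in
\[
\mathcal E=\operatorname{span}\{1,\,e^{\theta z},\,e^{\mu_uz},\,ze^{\mu_uz}:1\le u\le k\},
\]
which is translation invariant and has dimension $N\le2k+2$. We use an argument of Borwein and Erd\'elyi \cite{BE}. Let $p_1,\dots,p_N$ be a basis of $\mathcal E$ that is orthonormal in $L^2[0,\delta]$. Some $y\in[0,\delta]$ has $\sum_jp_j(y)^2\le N/\delta$. Applying Cauchy--Schwarz at $y$ to a translate of $p$ gives
\[
p(z)^2\le\frac N\delta\int_{z-\delta}^{z+\delta}p^2 .
\]
Take $\delta=(1+\tau+|z|)^{-1}$. On $[z-\delta,z+\delta]$, the function $\log(\phi/L)$ stays within $1$ of its value at $z$. Since $s^2h=p^2\phi/L$, this proves \eqref{eq:point}.

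\textbf{Step 3: The lower bound on $L$.} Let $v$ be a continuous function that is constant or takes each value at most $n$ times. The sets $\{v>t\}$ and $\{v<t\}$ are then unions of at most $n+1$ intervals. Integrating over $t$ on each unit cell gives
\begin{equation}\label{eq:layer}
\Big|\int_{[-T,T]}v\,d(P-F)\Big|\le2(n+1)\,\epsilon\sum_{j=-T}^{T-1}\phi(j)^{1/2}\sup_{[j,j+1]}|v| .
\end{equation}
Taking $v=z^2$ shows that $Pz^2\le C$. By \eqref{eq:fp} and Jensen's inequality, $\mu_u^2\le P(z^2s_{\mu_u})$, and so $\int\theta^2dH\le Pz^2\le C$. Thus $H$ puts mass at least $1/2$ on an interval $[-C,C]$, which gives $L(z)\ge e^{-C(1+|z|)}$.

\textbf{Step 4: The noise bound.} A nonzero element of $\mathcal E$ has at most $N-1$ real zeros, by Rolle's theorem. Since $L\in\mathcal E$ and $s-t=(p-tL)/L$, inequality \eqref{eq:layer} applies to $s$ with $n=N-1\le CT^2$. Steps 1 to 3 give
\[
|s(z)|\le e^{C(T+|z|)}\phi(z)^{-1/2}\|s\| .
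\]
Hence the right side of \eqref{eq:layer} is at most $e^{CT}\epsilon\|s\|$. Outside $[-T,T]$ the measure $P$ vanishes. Since $f\le\phi\,e^{M|z|}$,
\[
\int_{|z|>T}|s|f\le e^{CT-T^2/4}\|s\|\le e^{CT}m^{-1}\|s\|.
\]
Adding the two bounds proves \eqref{eq:noise}.
\end{proof}

\begin{lemma}\label{lem:dich}
In the setting of Lemma~\ref{lem:noise}, either statement \textup{(b)} of Theorem~\ref{thm:main} holds, or
\begin{equation}\label{eq:acc}
\int(f-h)^2/h\le e^{CT}\epsilon^2\qquad\text{and}\qquad P\log(f/h)\le e^{CT}\epsilon^2 .
\end{equation}
In either case \eqref{eq:many} holds with $e^{CT}\epsilon^2$ in place of $\lambda_m/m$.
\end{lemma}

\begin{proof}
Put $\Delta=\hat\pi_0-\pi_0$ and $g=f/h-1=\int s_\theta\,d(G-H)$. Since $e_{\mu_u}=0$ for $u\ge1$,
\begin{equation}\label{eq:decomp}
g=\Pi g+\int_{\theta\ne0}e_\theta\,dG-\Delta e_0 .
\end{equation}
We bound the three terms. For $s\in\cS$, Lemma~\ref{lem:basic} gives $\langle g,s\rangle=(F-P)s$. So $\|\Pi g\|\le\eta$ by \eqref{eq:noise}. Next, $\|\psi\|=I^{-1/2}$, and Lemma~\ref{lem:basic} with \eqref{eq:noise} gives $\pi_0+Q/I\le\hat\pi_0+\eta/\sqrt I$. That is,
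\[
0\le Q/\sqrt I\le\Delta\sqrt I+\eta .
\]
In particular $|\Delta|\sqrt I\le\max(\eta,\Delta\sqrt I)$. Finally, \eqref{eq:reverse} gives $\int_{\theta\ne0}\|e_\theta\|\,dG\le e^{2M\tau}Q/\sqrt I$. Combining these bounds,
\begin{equation}\label{eq:key}
\Sigma:=\|\Pi g\|+\int_{\theta\ne0}\|e_\theta\|\,dG+|\Delta|\,\|e_0\|\le4e^{2M\tau}\max(\eta,\Delta\sqrt I).
\end{equation}

\textbf{Case 1: $\Delta\sqrt I\le\eta$.} Then $\|g\|\le\Sigma\le e^{CT}\epsilon$. Applying \eqref{eq:noise} to each term of \eqref{eq:decomp} gives $|(P-F)g|\le\eta\Sigma$. Since $Fg=\|g\|^2=\int(f-h)^2/h$,
\[
P\log(f/h)\le Pg\le\Sigma^2+\eta\Sigma .
\]
This proves \eqref{eq:acc}.

\textbf{Case 2: $\Delta\sqrt I>\eta$.} Then $\Delta>0$. Applying \eqref{eq:point} to each term of \eqref{eq:decomp} and using \eqref{eq:key} gives
\[
g(z)^2h(z)\le32e\,(k+1)(1+\tau+|z|)e^{4M\tau}I\Delta^2 .
\]
Since $32e<87$, we have $|g(z)|\le\Delta$ on the range stated in (b). There,
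\[
\frac{\hat\pi_0\phi}h-\frac{\pi_0\phi}f=\frac\phi f\,(\Delta+\hat\pi_0g)\ge0 .
\]

It remains to prove \eqref{eq:many}. Interpolate $t\mapsto e^{tz}$ and its derivative at the $r$ free atoms in $[-M,M]$, and evaluate at a point $|\theta|\le M$. As a function of $z$, the interpolant divided by $L$ lies in $\cS$. The Hermite remainder is at most $(2M|z|)^{2r}e^{M|z|}/(2r)!$. Therefore
\[
\|e_\theta\|^2\le\frac{(2M)^{4r}}{\{(2r)!\}^2}\int z^{4r}e^{C(1+|z|)}\phi(z)\,dz\le(C/r)^{2r}.
\]
This bounds $I$, and \eqref{eq:decomp} gives $\|g\|\le\eta+2(C/r)^r$.
\end{proof}

We now verify closeness, allowing weights for later use. Fix $\Lambda\ge0$. Let $\mathcal W$ be the set of nonzero $w\in[0,1]^m$ with $\sum_i|w_{i+1}-w_i|\le\Lambda$. For independent $z_i\sim F_{G_i}$, put
\[
W=\sum_iw_i,\qquad P_w=W^{-1}\sum_iw_i\delta_{z_i},\qquad G_w=W^{-1}\sum_iw_iG_i .
\]
Summation by parts gives, for all real $x_i$ and all $w\in\mathcal W$,
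\begin{equation}\label{eq:abel}
\Big|\sum_iw_ix_i\Big|\le(\Lambda+1)\max_{n\le m}\Big|\sum_{i\le n}x_i\Big| .
\end{equation}

\begin{lemma}\label{lem:sampling}
Let each $G_i$ be supported on $[-M,M]$. With probability at least $1-2/m-2Te^{-T}$, the pair $(P_w,G_w)$ is $(e^{CT}\sqrt m/W)$-close for all $w\in\mathcal W$.
\end{lemma}

\begin{proof}
A union bound gives $\Prob(\max_i|z_i|>T)\le2/m$. Let $n_j$ be the number of observations in $[j,j+1]$. For $|j|\le T$ we have $\E n_j\le e^{CT}m\phi(j)$. Define
\[
Y_j=\sup_{n,B}\Big|\sum_{i\le n}\{\one_B(z_i)-F_{G_i}(B)\}\Big|,
\]
where $n\le m$ and $B$ ranges over subintervals of $[j,j+1]$. Given the data, there are at most $(m+1)^3$ distinct vectors $(\one\{i\le n,\,z_i\in B\})_i$, each with at most $n_j$ ones. Symmetrization and the maximal inequality for finitely many Rademacher sums give
\[
\E Y_j\le C(\log m\cdot\E n_j)^{1/2}\le e^{CT}\{m\phi(j)\}^{1/2}.
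\]
By Markov's inequality, each of the $2T$ variables $Y_j$ exceeds $e^T$ times this bound with probability at most $e^{-T}$. Now apply \eqref{eq:abel}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:sampling} with $w\equiv1$. Then apply Lemma~\ref{lem:dich} with $\epsilon=e^{CT}m^{-1/2}$, which lies in $[1/m,1]$ for large $m$.
\end{proof}

\subsection{FDR Control at Accepted Fixed Points}
\begin{lemma}\label{lem:accept}
Let $z_i\sim N(\theta_i,1)$ be independent with $m^{-1}\sum_i\theta_i^2\le M^2$. With probability tending to one, uniformly in the $\theta_i$, every $w\in\mathcal W$ and every fixed point of $P_w$ passing \textup{(C2)} satisfy
\[
W\hat\pi_0\ge\sum_iw_i\one\{\theta_i=0\}-m^{3/4}\log m .
\]
If $\max_i|\theta_i|\le M$, the same holds for fixed points passing \textup{(C1)}, even without the last term.
\end{lemma}

\begin{proof}
Take $G_i=\delta_{\theta_i}$ and let $\pi_w=G_w(\{0\})$. Suppose (C2) holds. By Lemma~\ref{lem:basic}, integration by parts and \eqref{eq:abel},
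\[
W(\pi_w-\hat\pi_0)\le W(F_{G_w}-P_w)\psi\le(\Lambda+1)m^{1/4}\int\max_n\Big|\sum_{i\le n}\big[\one\{z_i\le z\}-\Phi(z-\theta_i)\big]\Big|\,dz ,
\]
where $\Phi$ is the standard normal distribution function. The last integral depends on neither $w$ nor the fit. Put $\bar f=m^{-1}\sum_i\phi_{\theta_i}$. By Doob's inequality and $\Phi(1-\Phi)\le2\phi$, the mean of the integral is at most
\[
2\sqrt{2m}\int\bar f^{1/2}\le2\sqrt{2m}\,\Big\{\pi\int(1+z^2)\bar f\Big\}^{1/2}\le C\sqrt m .
\]
Markov's inequality proves the first claim.

Suppose instead that (C1) holds and the means are bounded. Then $W\ge m^{2/3}$, so $\epsilon=e^{CT}\sqrt m/W$ lies in $[1/m,1]$ for large $m$. On the event of Lemma~\ref{lem:sampling}, closeness gives $d_K(P_w,F_{G_w})\le C\epsilon$. If \eqref{eq:acc} held, we would also have $d_K(F_{G_w},F_H)\le e^{CT}\epsilon$. Then $Wd_K(P_w,F_H)\le e^{CT}\sqrt m<m^{2/3}$ for large $m$, contrary to (C1). So Lemma~\ref{lem:dich} gives $\hat\pi_0>\pi_w$.
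\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fdr}]
Condition on $(b_i)$ and relabel so that these values increase. The $a_i$ remain independent $N(\alpha_i,1)$. By (B2), the functions $b\mapsto\one_R(a,b)$ have variation at most some constant $\Lambda$. Averaging over $a$ shows that $(w_i^a)$ is zero or lies in $\mathcal W$, for every $R\in\mathcal R$.

If $\alpha_i=0$, then $w_i^a$ is the conditional mean of $\one_R(a_i,b_i)$. Symmetrization and Sauer's lemma therefore give
\[
\E\sup_{R\in\mathcal R}\Big|\sum_{i:\alpha_i=0}\{\one_R(a_i,b_i)-w_i^a\}\Big|=O(\sqrt{m\log m}),
\]
with a constant that depends only on the VC dimension. Combine this with Lemma~\ref{lem:accept}. With probability tending to one uniformly,
\[
\sum_{i:\alpha_i=0}\one_R(a_i,b_i)\le\hat\pi_0^a\sum_iw_i^a+2m^{3/4}\log m
\]
for all $R$ and all accepted fits. Add the corresponding bound for $\beta_i=0$, and note that $4m^{3/4}\log m\le m^{4/5}$ eventually. On this event a calibrated procedure has $\mathrm{FDP}\le q$.
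\end{proof}

\subsection{Oracle Power of the Two-Step Procedure}
We need a form of the consistency argument of Kiefer and Wolfowitz \cite{KW}.

\begin{lemma}\label{lem:wald}
Let $P_m$ be the empirical distribution of an i.i.d.\ sample from $F_G$, where $G$ is a prior on $\R$ or $\R^2$ with finite second moments. Almost surely, the following hold for all sequences or subsequences of priors $\Gamma_m$. If $\Gamma_m\to\Gamma$ vaguely, then $P_m\log f_{\Gamma_m}\to F_G\log f_\Gamma$. If $\liminf P_m\log f_{\Gamma_m}\ge F_G\log f_G$, then $\Gamma_m\to G$ weakly.
\end{lemma}

\begin{proof}
Almost surely $P_m\to F_G$ weakly, with convergence of second moments. Vague convergence gives $f_{\Gamma_m}\to f_\Gamma$ uniformly on compact sets. If $\Gamma\ne0$, then $|\log f_{\Gamma_m}(z)|$ is eventually bounded by a multiple of $1+|z|^2$, and the first claim follows. If $\Gamma=0$, the limit is $-\infty$, because $\log f_{\Gamma_m}\le0$. The second claim follows from vague compactness, since Jensen's inequality gives $F_G\log f_\Gamma<F_G\log f_G$ for every subprobability $\Gamma\ne G$.
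\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
By passing to subsequences, we may treat the convergences in probability below as almost sure. Let $G^{(1)},G^{(2)}$ be the margins of $G$.

\textbf{Step 1: Consistency of the joint fit.} The hypothesis in (i) gives $F_{H_j}\to F_{G^{(j)}}$ weakly. Taking characteristic functions, $H_j\to G^{(j)}$ weakly. Join $H_1$ and $H_2$ by a fixed copula of $G$. The resulting priors converge weakly to $G$ and are feasible in the second step of the procedure. Since $\widehat G$ is at least as likely, Lemma~\ref{lem:wald} gives $\widehat G\to G$ weakly.

\textbf{Step 2: The null mass is retained.} Let $\cN_1=\{\alpha=0\}$ and $\cN_2=\{\beta=0\}$. Apply Lemma~\ref{lem:accept} with $w\equiv1$, conditionally on the effects. Since $\widehat G$ has margins $H_1$ and $H_2$, we get $\liminf\widehat G(\cN_j)\ge G(\cN_j)$. The origin is a closed set, so $\limsup\widehat G(\cN_1\cap\cN_2)\le G(\cN_1\cap\cN_2)$. By inclusion--exclusion,
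\[
\liminf\widehat G(\cN)\ge G(\cN).
\]
Any weak limit point of $\widehat G|_{\cN}$ is supported on $\cN$, is dominated by $G$, and has mass at least $G(\cN)$. It therefore equals $G|_{\cN}$. Hence $\hlfdr\to\lfdr$ uniformly on compact sets, and
\begin{equation}\label{eq:L1}
m^{-1}\sum_i|\hlfdr(a_i,b_i)-\lfdr(a_i,b_i)|\to0 .
\end{equation}

\textbf{Step 3: The step-up rule.} By (B3) and (B4), $0<G(\cN)<1$. So $G|_{\cN}$ is not a multiple of $G$, and the analytic function $\lfdr$ is not constant. Thus $\ell=\lfdr(a_1,b_1)$ has no atoms, and its quantile function $\gamma$ is strictly increasing. The function
\[
\Psi(x)=\int_0^x\{\gamma(u)-q\}\,du
\]
is strictly convex, and by (B4) it is negative for small $x>0$. Let $x^*>0$ be the largest $x\le1$ with $\Psi(x)\le0$, and put $t^*=\gamma(x^*)$.

By \eqref{eq:L1} and the law of large numbers, the analogue of $\Psi$ formed from the sorted estimates converges uniformly to $\Psi$. Hence the fraction rejected tends to $x^*$. By \eqref{eq:L1} again, the rejected set differs from $\{i:\lfdr(a_i,b_i)\le t^*\}$ in $o(m)$ indices. It follows that the FDP tends to $\E[\ell\mid\ell\le t^*]=\min\{q,G(\cN)\}$. Likewise, the number of true discoveries divided by $m$ tends to $\E[(1-\ell)\one\{\ell\le t^*\}]$.

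This limit is $\mathrm{Pow}^*$. That is clear if $x^*=1$. Otherwise $t^*>q$ and the region $\{\ell\le t^*\}$ meets the constraint with equality. It also maximizes $\E[\{1-\ell-\nu(\ell-q)\}\one_R]$ for $\nu=(1-t^*)/(t^*-q)\geq0$. Part (i) follows.

\textbf{Step 4: Candidates of fixed order are accepted.} Consider one margin, now denoted $G$. Let $k^*\le\infty$ be the number of its nonzero support points, and fix a finite $d\le k^*$. Pass to a subsequence on which the weights of candidate $d$ converge and its atoms converge in $[-\infty,\infty]$. Let $H_\infty$ be its vague limit. By Lemma~\ref{lem:wald}, $F_G\log f_{H_\infty}\ge F_G\log f_\Gamma$ for every prior $\Gamma$ of order at most $d$. So $H_\infty$ is a probability, since otherwise normalizing it would do better. As a maximizer, it is a fixed point of $F_G$.

Suppose that its order were less than $d$. Adding a small atom at any $\theta$ could not raise the likelihood, so $F_Gs_\theta\le1$ for all $\theta$. As in the proof of Theorem~\ref{thm:pop}, this forces $H_\infty=G$, contradicting $d\le k^*$. Thus $H_\infty$ has order exactly $d$. By Theorem~\ref{thm:pop}, its null weight is at least $G(\{0\})>0$.

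Consequently the $d+1$ atoms of the candidate converge to distinct points, and all weights converge to positive limits. Put $\rho_u=\hat\pi_us_{\mu_u}$. The Gram matrices converge to a nonsingular limit, so $\psi$ is a combination of the functions $\rho_u$ and $z\rho_u$ with convergent coefficients. Moreover
\[
\rho_u'=\sum_{v\ne u}(\mu_u-\mu_v)\rho_u\rho_v,\qquad\rho_u\rho_v\le\min(\rho_u/\rho_v,\,\rho_v/\rho_u),
\]
and the last bound decays exponentially in $|z|$, uniformly along the subsequence. So $\sup|\psi'|$ stays bounded. Every subsequence has a further subsequence of this kind, so candidate $d$ eventually passes (C2).

\textbf{Step 5: The selected fit.} The selected fit is eventually at least as likely as candidate $d$, for each finite $d\le k^*$. The supremum of $F_G\log f_\Gamma$ over priors of finite order at most $k^*$ equals $F_G\log f_G$. Indeed, take $\Gamma=G$ if $k^*$ is finite, and otherwise approximate $G$ weakly and use dominated convergence. By Lemma~\ref{lem:wald} the selected fit converges weakly to $G$. Its Kolmogorov distance from the sample therefore tends to zero, which proves (ii).
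\end{proof}

\subsection{Limits of the Result}
\begin{proof}[Proof of Proposition~\ref{prop:limits}]
(i) By strict concavity, all maximizers share the fitted values $h(z_i)$, and hence the function $\theta\mapsto Ps_\theta$. This function is at most one, and every maximizer is supported on the set $\mathcal A(z)$ where it equals one \cite{Lindsay}. The function is analytic and vanishes at infinity, so $\mathcal A(z)$ is finite and \eqref{eq:fp} holds. Adding $t$ to every observation translates $\mathcal A(z)$ by $t$. Hence each line in $\R^m$ parallel to $(1,\dots,1)$ meets $\{z:0\in\mathcal A(z)\}$ in finitely many points. By Fubini's theorem this set has Lebesgue measure zero. If neither margin has an atom at zero, then $\hlfdr\equiv0$ and everything is rejected.

(ii) On the face $\hat\pi_0=0$, the likelihood is uniquely maximized by matching the sample mean and variance, which tend to $0$ and $2$. At that point the derivative of the average log-likelihood in $\hat\pi_0$ is $P(\phi/h)-1$. It converges to
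\[
F_G\big(\sqrt2\,e^{-z^2/4}\big)-1=\frac{1+e^{-1/3}}{\sqrt3}-1<0 .
\]
So the point is a strict local maximum with probability tending to one. It passes (C1) because $F_G\ne N(0,2)$.
\end{proof}

\end{document}
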